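# Avalanches in FABA: The Exact Error of Deleting the Gradient Farthest from the Mean

Claude

*Autonomous unpublished manuscript*

**Abstract**—The aggregation rule FABA deletes the gradient farthest from the current mean, recomputes the mean, and repeats. Deleting an honest gradient can move the mean toward the attackers, so one mistake can cause the next. We determine exactly how much damage such an avalanche can do. Our result is the robustness coefficient of FABA in every dimension, for every Byzantine fraction $\alpha<1/2$, and for every deletion budget between the number of attackers and half the workers. When the budget equals the number of attackers, the coefficient is $\Theta(\alpha/(1-2\alpha)^3)$. It is within a factor $4+O(\alpha)$ of the lower bound for all rules, but its pole at $1/2$ has order three, while that of Krum has order one. Avalanches also occur without attackers. On independent uniform noise, FABA is inconsistent, and its output converges in law to a Brownian occupation time.

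**Index Terms**—Byzantine Attacks, Robust Aggregation, Outlier Removal, Distributed Learning

## 1 Introduction

A parameter server that averages its workers' gradients can be controlled by a single Byzantine worker. Robust rules such as Krum [3] were designed to prevent this. Xia, Tao and Li [1], extending [2], proposed the particularly simple rule FABA. It removes outliers one at a time, judging each against the mean of the gradients still present. The same deletion order appears in Rosner's outlier test [4], and a weighted version is used in decentralized learning [5].

The known guarantees for FABA are stated in terms of the largest honest deviation $\epsilon$ from the honest mean. Lemma 1 of [1] places all surviving gradients within $\epsilon/(1-2\alpha)$ of that mean. Peng et al. [6] bound the error by $2\alpha\epsilon/(1-3\alpha)$ for $\alpha<1/3$, and this bound is still the one used in [7]. The standard measure for other rules is the robustness coefficient, which compares the squared error with the honest *variance* [8], [9]. Converting a bound in $\epsilon$ to this measure loses a factor proportional to the number of workers. No rule has a coefficient below $\alpha/(1-2\alpha)$ [8], and Bareilles et al. [9] give upper and lower bounds for Krum and MultiKrum. For FABA we know of no earlier upper bound that depends on $\alpha$ alone.

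The obstacle is feedback. Krum ranks the gradients once, whereas each decision of FABA changes the reference point for the next. This suggests a question: *how far can FABA be driven by its own mistakes?* Our contributions are:

- We compute the robustness coefficient of FABA exactly (Theorem 1), also when the server overestimates the number of attackers. In the worst case, the attackers coincide and the outer honest gradients form an arithmetic progression.
- We give a closed form for $\alpha\le0.3$ and sharp asymptotics at $1/2$ (Corollary 1). We also find the exact constant in terms of $\epsilon$ for all $\alpha<1/2$, improving both earlier bounds (Theorem 2).
- We find the limit law of FABA on uniform noise without attackers (Theorem 3). With a budget of one quarter, all deletions fall on the same side with limiting probability about $0.45$.

## 2 Problem Definition and Analysis

### 2.1 Problem Definition

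The server receives $g_1,\dots,g_n\in\mathbb R^d$. An unknown set $H$ of $n-f$ workers is honest, and the other uploads are arbitrary. The honest mean and variance are

$$g_H=\frac1{|H|}\sum_{i\in H}g_i,\qquad \sigma^2=\frac1{|H|}\sum_{i\in H}\|g_i-g_H\|^2 .$$

**Algorithm 1** (FABA with budget $q$ [1]).

1. Start with all $n$ gradients as survivors.
2. Repeat $q$ times: delete a survivor farthest from the mean of the survivors.
3. Return the mean $A_q$ of the survivors.

Ties may be broken by any rule. Except in Section 4, we assume $1\le f\le q\le n/2$ and $f<n/2$, and we write

$$\alpha=\frac fn,\quad h=n-f,\quad m=n-q,\quad p=n-f-q,\quad N=\frac{n(n-1)}2 .$$

There are $h$ honest gradients and $m$ final survivors, of which at least $p\ge1$ are honest.

**Definition 1** ([8], [9]). The *robustness coefficient* $\kappa(n,f,q)$ is the least $\kappa$ such that $\|A_q-g_H\|^2\le\kappa\sigma^2$ for all inputs and all $H$ of size $h$.

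### 2.2 Byzantine Cases

**Without feedback.** The one-pass rule VBOR of [1] averages the gradients within one standard deviation of the overall mean. Let two attackers upload $t>0$ and $(n-1)t$, and let everyone else upload $0$. The mean is $t$, so the upload $t$ is kept and the output is at least $t/n$, although $\sigma=0$. Thus VBOR has no finite coefficient for $f\ge2$.

**An avalanche.** The mean of $0,1,\dots,n-1$ is equally far from both ends, and this stays true after the largest number is deleted. Our attack preserves this balance. For a parameter $c\ge m$, define

$$a_k=\max(k+f-1,\,c)\quad(p<k\le h),\qquad S_k=N-\sum_{i=k+1}^ha_i\quad(p\le k\le h),\qquad z=\frac{S_p}p. \tag{1}$$

In the *avalanche input*, the attackers upload $0$. The honest workers upload $a_{p+1},\dots,a_h$ and $p$ copies of $z$. Summing the progression gives

$$\frac{S_k}k\le C_k:=\frac{(k+f)(k+f-1)}{2k},\qquad\text{with equality if }c\le k+f\text{ or }k=h. \tag{2}$$

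The honest mean is $R:=N/h=C_h$. The honest variance is

$$V(c)=\frac1h\Big(pz^2+\sum_{k=p+1}^ha_k^2\Big)-R^2,$$

which is positive because $a_h\ge n-1>R$. Put

$$I=\{c\ge m:\ 0\le z\le c\},\qquad \Phi(c)=\frac{(R-S_p/m)^2}{V(c)} . \tag{3}$$

The value $z$ is continuous and strictly decreasing in $c$. It vanishes at $c=N/q\ge n-1$. Hence $I$ is a nonempty compact interval with right endpoint $N/q$, and $\Phi(N/q)=q/p$.

**Lemma 1.** *For every $c\in I$, we have $\kappa(n,f,q)\ge\Phi(c)$.*

*Proof.* Suppose that $a_h,\dots,a_{k+1}$ have been deleted, where $k>p$. The $k+f$ survivors lie in $[0,a_k]$. By (2), their mean is at most $(k+f-1)/2\le a_k/2$. So $a_k$ is a farthest survivor.

To remove ties, replace each $a_k$ by $a_k+3^k\tau$ with $\tau>0$. The sum of the survivors above grows by less than $\frac32\cdot3^k\tau$, and $k+f\ge3$. Their mean is now strictly less than half their unique maximum, so the deletions are forced. As $\tau\to0$, the output tends to $S_p/m$. The input can be placed on a line in any $\mathbb R^d$. □

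## 3 FABA under Attack

### 3.1 Overview

We show that no attack beats the best avalanche input. A general attack may use many dimensions and may sacrifice some attackers to move the mean. We handle both possibilities by following only the mean of the *honest* survivors.

If a distant attacker survives, each honest deletion must move this mean by a definite amount. The honest variance pays for these moves through a quadratic energy. The path of least energy is a taut string under the ceiling $C_k$, a construction familiar from isotonic regression [10], and this string is the path produced by (1).

### 3.2 Error Guarantee

The first lemma applies the geometric idea of [1, Lemma 1] at every honest deletion.

**Lemma 2.** *Suppose FABA deletes an honest gradient $x$ at a moment when $k$ honest gradients, with mean $\nu$, survive. Every survivor $y$ at that moment satisfies*

$$(k-f)\|y-\nu\|\le(k+f)\|x-\nu\| .$$

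*Proof.* We may assume $k>f$. Let $\mu$ be the mean of all survivors and let $r=\|x-\mu\|$. All survivors lie within $r$ of $\mu$. The vector $k(\mu-\nu)$ is the sum of $g_i-\mu$ over the Byzantine survivors, so $\|\mu-\nu\|\le fr/k$. Therefore $\|y-\nu\|\le(1+f/k)r$ and $\|x-\nu\|\ge(1-f/k)r$. □

We use three elementary facts. First, let $k$ vectors have mean $\nu_k$, and suppose that deleting $x$ leaves mean $\nu_{k-1}$. Put $\delta_k=\|\nu_k-\nu_{k-1}\|$, and let $\mathrm{SS}_k$ be the sum of squared deviations from $\nu_k$. The classical updating formulas give

$$\|x-\nu_k\|=(k-1)\delta_k,\qquad \mathrm{SS}_k=\mathrm{SS}_{k-1}+k(k-1)\delta_k^2 . \tag{4}$$

Second, for $p\le e<h$ and any reals $\delta_k$, the Cauchy–Schwarz inequality gives

$$\Big(\sum_{k=e+1}^h\delta_k\Big)^2\le\Big(\frac1e-\frac1h\Big)\sum_{k=e+1}^hk(k-1)\delta_k^2\le\frac q{ph}\sum_{k=e+1}^hk(k-1)\delta_k^2. \tag{5}$$

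Third,

$$\frac{C_{k-1}}{C_k}=1-\frac{k-f}{(k+f)(k-1)}\qquad(k\ge2). \tag{6}$$

**Definition 2.** Let $p\le e\le\min(m,h-1)$. A *profile with end $e$* is a real sequence $D_e\le\dots\le D_h=R$ with $D_k\le C_k$ for every $k$. Its *energy* and *score* are

$$E(D)=\sum_{k=e+1}^hk(k-1)(D_k-D_{k-1})^2,\qquad \Psi(D)=\frac{h\,(R-eD_e/m)^2}{E(D)} .$$

The energy is positive because $C_{h-1}<C_h$.

**Lemma 3.** *For every profile $D$ with end $e$, there is $c\ge e+f$ such that $T_k=S_k/k$, for $e\le k\le h$, is a profile with $T_e=D_e$ and $E(T)\le E(D)$.*

*Proof.* At $c=e+f$ we have $T_e=C_e\ge D_e$. As $c$ grows, $T_e$ decreases continuously to $-\infty$. Choose $c$ with $T_e=D_e$. By (2), $T_k\le C_k$ and $T_h=R$.

Define the slopes $s_k=k(k-1)(T_k-T_{k-1})$. Since $S_k-S_{k-1}=a_k$,

$$s_k=ka_k-S_k,\qquad s_{k+1}-s_k=k(a_{k+1}-a_k)\ge0. \tag{7}$$

If $s_{k+1}>s_k$, then $c<k+f$, and so $T_k=C_k\ge D_k$.

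Put $w_k=T_k-D_k$, so that $w_e=w_h=0$. Expanding the squares and summing by parts,

$$E(D)-E(T)\ge2\sum_{k=e+1}^hs_k(w_{k-1}-w_k)=2\sum_{k=e+1}^{h-1}(s_{k+1}-s_k)w_k\ge0 .$$

It remains to show that $T$ is nondecreasing. Let $j\le h$ be the largest index with $s_j=s_{e+1}$. Either $j=h$ or $s_{j+1}>s_j$, and in both cases $T_j\ge D_j\ge D_e=T_e$. As $T_j-T_e=s_{e+1}(1/e-1/j)$, we get $s_{e+1}\ge0$. By (7), all slopes are nonnegative. □

The next lemma shows that sacrificing attackers does not improve the worst case.

**Lemma 4.** *Every profile satisfies $\Psi(D)\le\max_I\Phi$.*

*Proof.* We use induction on the end $e$, starting from $e=p$. Put $y=D_e$ and $\ell=R-y>0$.

If $y\le0$, then $0<R-ey/m\le\ell$, and (5) gives $\Psi(D)\le q/p=\Phi(N/q)$. So assume $y>0$. Replace $D$ by the profile $T$ of Lemma 3, which does not lower the score.

*Case $e=p$.* Here $z=y>0$ and $0\le s_{p+1}=p(c-z)$, so $c\in I$. Applying (4) to the honest part of the avalanche input gives $E(T)=hV(c)$. Hence $\Psi(T)=\Phi(c)$.

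In the other two cases we extend $T$ to a profile with end $e-1$ without lowering its score. The induction hypothesis then applies.

*Case $p<e\le f$.* By (6), $C_{e-1}\ge C_e$, so we may set $T_{e-1}=y$. The energy is unchanged and the numerator of $\Psi$ increases.

*Case $e>\max(p,f)$.* Set $T_{e-1}=S_{e-1}/(e-1)$, which is at most $C_{e-1}$. Since $c\ge e+f$, we have $a_e=a_{e+1}=c$. By (7), the new slope is

$$s:=s_e=s_{e+1}=e(c-y)\ge0,$$

so the extension is a profile.

Let $b=m-e$, so that $0\le b\le f-1$. Let $E$ be the energy before the extension, and put $M=mR-S_e=m\ell+by$. The score is $hM^2/(m^2E)$. The extension increases $M$ by $c$ and increases $E$ by $\Delta E=s^2/(e(e-1))$.

All the old slopes are at least $s$, and $h\ge m$. Therefore

$$E\ge s\ell,\qquad \ell\ge s\Big(\frac1e-\frac1h\Big)\ge\frac{sb}{em}.$$

The second inequality gives $(s/e)M\le m\ell(s/e+y)=m\ell c$. Also $m=e+b\le e+f-1\le2(e-1)$. Combining these,

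$$\frac{\Delta E}E\le\frac s{e(e-1)\ell}\le\frac{mc}{(e-1)M}\le\frac{2c}M .$$

Thus $(M+c)^2/(E+\Delta E)\ge M^2/E$. □

**Theorem 1.** *Let $1\le f\le q\le n/2$ and $f<n/2$. In every dimension and under every tie-breaking rule,*

$$\kappa(n,f,q)=\max_{c\in I}\Phi(c).$$

*Proof.* Lemma 1 is the lower bound. For the upper bound, take any input and translate it so that $g_H=0$. Let $e$ be the final number of honest survivors, so that $p\le e\le m$. If $e=h$, the survivors are exactly the honest gradients and the error is zero. Assume $e<h$.

Let $\nu_k$ be the mean of the honest survivors when $k$ of them remain. Put $\delta_k=\|\nu_k-\nu_{k-1}\|$ and $\ell=\sum_{k>e}\delta_k$. By (4),

$$h\sigma^2\ge\sum_{k=e+1}^hk(k-1)\delta_k^2. \tag{8}$$

Let $r$ be the largest norm of a final Byzantine survivor, with $r=0$ if there is none. Since $\|\nu_e\|\le\ell$,

$$\|A_q\|\le\frac{(m-e)r+e\ell}m. \tag{9}$$

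If $r\le\ell$, then (5), (8) and (9) give $\|A_q\|^2\le\ell^2\le(q/p)\sigma^2=\Phi(N/q)\sigma^2$.

Otherwise, rescale so that $r=R$, and let $y$ be a final survivor of norm $R$. Define $D_k=R-\sum_{i>k}\delta_i$ for $e\le k\le h$. Then $0<D_k\le\|y-\nu_k\|$. For $k>\max(e,f)$, Lemma 2, (4) and (6) give

$$D_{k-1}=D_k-\delta_k\le D_k\Big(1-\frac{k-f}{(k+f)(k-1)}\Big)=D_k\,\frac{C_{k-1}}{C_k}.$$

The same inequality holds for $e<k\le f$, because then $C_{k-1}/C_k\ge1$. As $D_h=C_h$, it follows that $D$ is a profile.

Now (8) says $h\sigma^2\ge E(D)$, and (9) says $\|A_q\|\le R-eD_e/m$. Hence $\|A_q\|^2\le\Psi(D)\sigma^2$, and Lemma 4 completes the proof. □

The function $\Phi$ is piecewise a ratio of quadratics, so its maximum is easy to compute. We make it explicit for the usual choice $q=f$.

**Corollary 1.** *Let $q=f$, so that $p=n-2f$, and write $\kappa=\kappa(n,f,f)$. Define*

$$\kappa_0=\begin{cases}\dfrac{3fp\,(2n-f-1)^2}{hp(f^2-1)+3\,(hp-f^2+f)^2},&3f\le n,\\[3ex]\dfrac{12\,\big(N-p(2f-1)\big)^2}{p(p+1)\big(2h(2p+1)-3p(p+1)\big)},&3f>n.\end{cases}$$

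1. *If $f\le0.3n$, then $\kappa=\kappa_0$. In particular, $\kappa=4\alpha+O(\alpha^2)$ as $\alpha\to0$.*
2. *For all $f<n/2$, we have $\kappa_0\le\kappa\le4\kappa_0$, and $\kappa=\Theta\big(\alpha/(1-2\alpha)^3\big)$ with absolute constants.*
3. *As $\alpha\to1/2$, we have $\kappa\sim\dfrac{3n^3}{p(p+1)(2p+1)}$.*

The calculation is in the Appendix. Lemma 2 also settles the error measure used in [1], [6], [7].

**Theorem 2.** *Let $q=f<n/2$ and $\epsilon=\max_{i\in H}\|g_i-g_H\|$. The least $\rho$ such that $\|A_f-g_H\|\le\rho\epsilon$ always holds is*

$$\rho=\frac1h\Big(\frac{fn}p+\min(f,p)\Big).$$

*For $\alpha\le1/3$, this equals $2\alpha/(1-2\alpha)$.*

*Proof.* Let $g_H=0$. If $u\ge1$ honest gradients are deleted, then $u$ Byzantine gradients survive. By Lemma 2 at the first honest deletion, each has norm at most $n\epsilon/p$. The honest gradients sum to zero, so the sum of the honest survivors has norm at most $\min(u,h-u)\epsilon$. The expression $un/p+\min(u,h-u)$ increases with $u$, and $u\le f$. This proves the upper bound.

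If $f\le p$, take the avalanche input with $c=n-1$, for which $z=(n-1)/2$. Its error is $f(n-1)/h$ and $\epsilon=p(n-1)/(2h)$. The ratio is $2f/p=\rho$, and ties are removed as in Lemma 1.

If $f>p$, place $\lfloor h/2\rfloor$ honest gradients at each of $\pm1$, and one at $0$ if $h$ is odd. Place the attackers at $r$, where $1<r<n/p$. The mean $fr/n$ exceeds the midrange $(r-1)/2$, and deleting a copy of $-1$ raises the mean. So all copies of $-1$ are deleted first. From then on, the attackers form at least half of the survivors, and exactly half only if both $0$ and $1$ remain. The mean therefore stays above the midrange, and the minimum is always deleted. The output is $(fr+p)/h$. Let $r\to n/p$. □

### 3.3 Remarks

First, the exponent three has a simple explanation. When $\alpha$ is close to $1/2$, the attackers only need FABA to remove $p$ honest gradients, after which the honest majority is gone. In the avalanche input with $c=2f-1$, these gradients lie $1,2,\dots,p$ beyond the other honest ones. They create variance of order $p^3/n$, while the attackers sit at distance of order $n$. For $3f\le n$, the member $c=n-1$ of our family is the three-point input used for MultiKrum in [9].

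Second, [1] suggests deleting half of the gradients when $f$ is unknown. Theorem 1 shows that $q=\lfloor n/2\rfloor$ gives a finite coefficient for every $f<n/2$, and it determines the price. That coefficient is at least $q/p\ge1$ even for one attacker, whereas $\kappa(n,1,1)=4/(n-2)$.

Third, $\kappa=\kappa(n,f,q)$ decides when training succeeds. Let the honest workers upload exact gradients of losses whose average $L$ is $1$-smooth and bounded below. Assume the dissimilarity condition $\sigma^2\le G^2+B^2\|\nabla L\|^2$ studied in [11], and iterate $w_{t+1}=w_t-\gamma A_q$ with $0<\gamma\le1$.

**Corollary 2.** *If $\kappa B^2<1$, the supremum of $\limsup_T\frac1T\sum_{t<T}\|\nabla L(w_t)\|^2$ over all instances and attacks equals $\kappa G^2/(1-\kappa B^2)$. If $\kappa B^2>1$, the iterates can diverge even for $L(w)=w^2/2$.*

*Proof.* The upper bound is the standard argument of [11]. Smoothness gives

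$$L(w_{t+1})\le L(w_t)-\tfrac\gamma2\|\nabla L(w_t)\|^2+\tfrac\gamma2\|A_q-\nabla L(w_t)\|^2 .$$

Apply Definition 1 and sum over $t$.

For the converse, Lemma 1 and Theorem 1 provide a tie-free scalar input $(\xi_i)$ with honest mean $0$, honest variance $1$ and output $-\eta<0$, where $\eta^2$ is arbitrarily close to $\kappa$. Let worker $i$ upload $w+\xi_i\sqrt{G^2+B^2w^2}$. Then $\nabla L(w)=w$ and $A_q=w-\eta\sqrt{G^2+B^2w^2}$. If $\eta B<1$, there is a fixed point with $w^2=\eta^2G^2/(1-\eta^2B^2)$. If $\eta B>1$, the iterates grow geometrically from any $w_0>0$. □

For small $B$, FABA therefore needs an honest margin $1-2\alpha$ of order $B^{2/3}$. For Krum, a margin of order $B^2$ suffices [8], [11].

## 4 FABA without Attackers

### 4.1 Overview

Uniform noise is close to an arithmetic progression, so sampling fluctuations might start an avalanche unaided. In this section the $g_i$ are independent scalars, nobody attacks, and $q/n\to\theta\in(0,1/2]$. A related process, in which each deleted point is replaced by a fresh sample, was studied by Grinfeld, Volkov and Wade [12].

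After $j$ deletions, the survivors consist of a minimum, a maximum and $k=n-j-2$ interior points. Map the minimum to $0$ and the maximum to $1$ affinely. Let $U_j$ be the sum of the rescaled interior points, minus $k/2$. The mean minus the midrange has the sign of $U_j$. So FABA deletes the minimum if $U_j>0$ and the maximum if $U_j<0$. Ties have probability zero.

### 4.2 Limit Law

**Lemma 5.** *Let the $g_i$ be uniform on $[-1,1]$. Then $(U_j)$ is a Markov chain. For each fixed $K$, uniformly over $0<|u|\le K\sqrt k$ as $k\to\infty$, the increment $\Delta=U_{j+1}-U_j$ given $U_j=u$ satisfies*

$$\mathbb E\Delta=-\frac{2u}k+O(k^{-1}),\qquad \mathbb E\Delta^2=\frac14+O(k^{-1/2}),\qquad \mathbb E\Delta^4=O(1).$$

*Proof.* Given $U_0,\dots,U_j$, the rescaled interior points are distributed as $k$ independent uniforms on $[0,1]$, conditioned to have sum $k/2+U_j$. For $j=0$ this is a standard property of uniform order statistics. For the induction step, $U_j$ determines the side of the deletion. Condition also on the interior point nearest that side, which becomes the new endpoint. The other interior points are then uniform on a slice of a smaller cube, and rescaling gives the claim. This proves the Markov property.

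By reflection, we may assume $u>0$. Let $Y/k$ be the smallest rescaled interior point. It is at most their average, so $Y\le3k/4$ for large $k$. Rescaling after the deletion gives

$$U_{j+1}=\frac{u-Y/2}{1-Y/k}+\frac12,\qquad\text{so}\qquad \Delta=\frac{1-Y}2+\frac{uY}k+O\Big(\frac{Y^2}k\Big). \tag{10}$$

Let $\psi_k$ be the density of a sum of $k$ independent uniforms on $[-\frac12,\frac12]$. Rescaling $[y/k,1]$ to $[0,1]$ shows that

$$\Pr(Y>y)=\Big(1-\frac yk\Big)^{k-1}\frac{\psi_k(v)}{\psi_k(u)},\qquad v=\frac{u-y/2}{1-y/k}.$$

The summands are symmetric, so the local Edgeworth expansion [13, XVI.2] gives, uniformly in $v$,

$$\psi_k(v)=\sqrt{6/(\pi k)}\,\big(e^{-6v^2/k}+O(1/k)\big).$$

For $0\le y\le3k/4$, we have $v-u=-y/2+O((|u|y+y^2)/k)$, which is $O(y)$. The second derivative of $e^{-6v^2/k}$ is $O(1/k)$ everywhere, and $e^{-6u^2/k}\ge e^{-6K^2}$. Taylor's formula therefore gives

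$$\frac{\psi_k(v)}{\psi_k(u)}=1+\frac{6uy}k+O\Big(\frac{1+y^2}k\Big).$$

The weight $(1-y/k)^{k-1}$ is at most $e^{-y/2}$. On $[0,k]$ it has integral $1$ and first moment $k/(k+1)$. Integrating the tail of $Y$ now yields

$$\mathbb EY=1+\frac{6u}k+O(k^{-1}),\qquad \mathbb EY^2=2+O(k^{-1/2}),\qquad \mathbb EY^4=O(1).$$

Substitute these in (10), noting that $|\Delta|=O(1+Y)$. □

**Theorem 3.** *Let the $g_i$ be independent and uniform on $[-1,1]$, and let $W$ be a standard Brownian motion. Then*

$$A_q\ \xrightarrow{\ d\ }\ \int_0^\theta\operatorname{sgn}W\big((1-t)^{-3}\big)\,dt .$$

*The probability that all $q$ deletions fall on the same side tends to $\frac2\pi\arcsin\big((1-\theta)^{3/2}\big)$. The limit law has this total mass at $\pm\theta$. In particular, $A_q$ does not converge to the true mean $0$.*

*Proof.* We use the following form of the diffusion approximation [14, Ch. 7, Theorem 4.1]. Let $Z^n_j$ be Markov chains whose initial laws converge. Suppose that, uniformly for $j\le Tn$ and bounded states $x$, the increments have first, second and fourth conditional moments

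$$\frac{b(j/n,x)+o(1)}n,\qquad \frac{a+o(1)}n,\qquad o(1/n),$$

where $b$ is Lipschitz and $a>0$. Then $Z^n_{\lfloor nt\rfloor}$ converges in law on $[0,T]$ to the solution of $dZ=b(t,Z)\,dt+\sqrt a\,dB$. Here $B$ is a Brownian motion independent of $Z(0)$.

Take $Z^n_j=U_j/\sqrt n$ and $\theta<T<1$. By Lemma 5 and the central limit theorem, the limit satisfies

$$dZ=-\frac{2Z}{1-t}\,dt+\frac12\,dB,\qquad Z(0)\sim\mathcal N(0,1/12).$$

The process $Z(t)/(1-t)^2$ is centered Gaussian with independent increments. Its variance is

$$\frac1{12}+\int_0^t\frac{ds}{4(1-s)^4}=\frac1{12(1-t)^3}.$$

Hence $Z$ has the law of the process $(1-t)^2W((1-t)^{-3})/\sqrt{12}$.

By the Glivenko–Cantelli theorem, the $i$-th order statistic is $-1+2i/n+o(1)$, uniformly in $i$. If $q_-$ points are deleted on the left and $q_+$ on the right, then

$$A_q=\frac{q_--q_+}n+o(1)=\frac1n\sum_{j<q}\operatorname{sgn}U_j+o(1).$$

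The zero set of $Z$ has Lebesgue measure zero almost surely, so the continuous mapping theorem gives the limit law.

Neither the minimum nor the maximum of $W$ on $[1,(1-\theta)^{-3}]$ has an atom at $0$. So the probability that all signs agree tends to the probability that $W$ has no zero in this interval. By Lévy's arcsine law, $W$ has no zero in $[s,t]$ with probability $\frac2\pi\arcsin\sqrt{s/t}$. □

### 4.3 Remarks

Flatness of the density is essential here. Any strictly peaked symmetric density with finite mean, including the Gaussian, pulls the survivors back to the center.

**Proposition 1.** *Let the $g_i$ be independent with finite mean and a common even density $\varphi$. If $\varphi$ is supported on an interval and strictly decreasing in $|x|$ there, then $A_q\to0$ almost surely.*

*Proof.* Let $F$ be the distribution function, and fix $\tau>0$. Consider intervals $[l,r]$ with endpoints in the support, closed in the extended line, such that

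$$F(r)-F(l)\ge1/3,\qquad F(l)-(1-F(r))\ge\tau/2 .$$

They form a compact family, and each has midpoint $c>0$. The conditional mean on $[l,r]$, minus $c$, equals

$$\frac1{F(r)-F(l)}\int_0^{(r-l)/2}t\,\big(\varphi(c+t)-\varphi(c-t)\big)\,dt<0,$$

or $-\infty$ if $r=\infty$. By continuity, this difference is bounded away from $0$ on the family.

The uniform law of large numbers over intervals transfers this bound to the sample. Almost surely, for large $n$, FABA therefore deletes on the right whenever the left deletions lead by at least $\tau n$. The mirror statement also holds, so $|q_--q_+|\le\tau n+1$. Since $\tau$ is arbitrary, the final interval converges to a symmetric one, whose conditional mean is $0$. □

## 5 Numerical Comparison

Table 1 evaluates our formulas with $q=f$ at the system sizes used in the experiments of [1]. The Krum column is the upper bound $(\sqrt2+1)^2h/p$, for the version of Krum analyzed in [9].

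| $(n,f)$ | Lower bound on $\kappa$ for any rule [8] | **Exact $\kappa$ of FABA** | Upper bound on $\kappa$ for Krum [9] | Earlier bound on $\rho$ [6] | **Exact $\rho$** |
|---|---|---|---|---|---|
| (8, 1) | 0.17 | **0.67** | 6.80 | 0.40 | **0.33** |
| (8, 2) | 0.50 | **2.66** | 8.74 | 2.00 | **1.00** |
| (32, 9) | 0.64 | **5.17** | 9.58 | 3.60 | **1.29** |
| (8, 3) | 1.50 | **20.38** | 14.57 | not applicable | **2.80** |

TABLE 1: Worst-case error constants.

The first three values of $\kappa$ come from Corollary 1. In the last row, $\Phi$ is maximized at $c=5+16/135$, where it equals $1223/60$. Thus FABA already has a worse worst case than Krum with three attackers among eight workers.

## 6 Conclusion

We determined the exact worst-case cost of the feedback in FABA. Its robustness coefficient has optimal order whenever the Byzantine fraction stays away from $1/2$ and the budget matches the number of attackers. Near $1/2$, a short progression of honest gradients sets off an avalanche and produces a pole of order three. The same balance makes FABA inconsistent on uniform scalar noise with no attacker present. The worst-case results hold in every dimension, while the limit law for uniform noise in a higher-dimensional ball remains open.

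## Appendix: Proof of Corollary 1

Here $m=h=p+f$. Put $P(c)=\sum_ka_k$ and $Q(c)=hV(c)$, so that $\Phi=P^2/(hQ)$. Let $c_0=\min I$.

**The value at $c_0$.** Suppose $f\le p$. At $c=h$ we have $z=h(h-1)/(2p)\le h$, so $c_0=h$. Put $X=hp-f(f-1)$. The $a_k$ are $f$ consecutive integers, and their mean exceeds $z$ by $X/(2p)$. Hence

$$P(h)=\frac{f(2h+f-1)}2,\qquad Q(h)=\frac{f(f^2-1)}{12}+\frac{fX^2}{4ph}. \tag{11}$$

Suppose instead $f>p$. At $c=2f-1\ge h$, equation (2) gives $S_f=fc$, and so $z=c$. Thus $c_0=2f-1$. The honest values are $f$ copies of $c_0$ together with $c_0+1,\dots,c_0+p$. Hence

$$P(c_0)=N-p(2f-1),\qquad hQ(c_0)=h\sum_{i=1}^pi^2-\Big(\sum_{i=1}^pi\Big)^2. \tag{12}$$

In both cases $\Phi(c_0)=\kappa_0$.

**Derivatives.** For non-integer $c\in I$, let $t$ be the number of indices with $a_k=c$. Then $P'=t$, $z'=-t/p$ and $Q'=2t(c-z)\ge0$. With $\Gamma=P(c-z)-Q$, where $P(c-z)$ is a product, we obtain

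$$(\log\Phi)'=-\frac{2t\,\Gamma}{PQ},\qquad \Gamma'=\Big(1+\frac tp\Big)P-t(c-z)\ge0 .$$

The last inequality uses $P\ge tc$ and $z\ge0$. So $c_0$ is a maximizer if $\Gamma(c_0)\ge0$, and any zero of $\Gamma$ in $I$ is a maximizer.

**Part 1.** Put $w=n-3f+1$. At $c=h$ we have $c-z=hw/(2p)$, and (11) gives

$$\frac{12ph}f\,\Gamma(h)=3(2h+f-1)h^2w-ph(f^2-1)-3X^2 .$$

If $f\le0.3n$, then $f\le3w$ and $p\le4w$. Also $0<X\le hp$ and $X=hw+p(f-1)\le w(h+4f)$. The two subtracted terms therefore total at most

$$3hpw(h+5f)=3hw(h-f)(h+5f)\le6h^3w .$$

The first term is at least $6h^3w$. Thus $\Gamma(h)\ge0$ and $\kappa=\kappa_0$. Expanding the formula gives $4\alpha+O(\alpha^2)$.

**Part 2.** On $I$, the function $Q$ is nondecreasing and $P\le N$. Therefore

$$\kappa_0\le\kappa\le\big(N/P(c_0)\big)^2\kappa_0. \tag{13}$$

If $f>0.3n$, then $P(c_0)\ge N-h(h-1)/2\ge N/2$. Together with Part 1, this gives $\kappa\le4\kappa_0$ in all cases.

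For $f\le p$, we have $p^2\le X\le hp$ and $p\ge n/3$, so $\kappa_0=\Theta(f/n)$. For $f>p$, Cauchy–Schwarz places $hQ(c_0)$ between $f\sum i^2$ and $h\sum i^2$, so $\kappa_0=\Theta(n^3/p^3)$. In their respective ranges, both equal $\Theta(\alpha/(1-2\alpha)^3)$.

**Part 3.** If $p/n\to0$, then (12) gives $P(c_0)\sim N\sim n^2/2$ and $hQ(c_0)\sim np(p+1)(2p+1)/12$. Now apply (13). □

## References

[1] Q. Xia, Z. Tao, and Q. Li, "Defenses against Byzantine attacks in distributed deep neural networks," *IEEE Trans. Netw. Sci. Eng.*, DOI 10.1109/TNSE.2020.3035112.

[2] Q. Xia, Z. Tao, Z. Hao, and Q. Li, "FABA: An algorithm for fast aggregation against Byzantine attacks in distributed neural networks," in *IJCAI*, 2019.

[3] P. Blanchard, E. M. El Mhamdi, R. Guerraoui, and J. Stainer, "Machine learning with adversaries: Byzantine tolerant gradient descent," in *NeurIPS*, 2017.

[4] B. Rosner, "Percentage points for a generalized ESD many-outlier procedure," *Technometrics*, vol. 25, 1983.

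[5] Z. Wu, T. Chen, and Q. Ling, "Byzantine-resilient decentralized stochastic optimization with robust aggregation rules," arXiv:2206.04568.

[6] J. Peng, W. Li, S. Vlaski, and Q. Ling, "Mean aggregator is more robust than robust aggregators under label poisoning attacks on distributed heterogeneous data," arXiv:2404.13647.

[7] J. Peng, W. Li, S. Vlaski, and Q. Ling, "Topology-independent robustness of the weighted mean under label poisoning attacks in heterogeneous decentralized learning," arXiv:2601.02682.

[8] Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, and J. Stephan, "Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity," in *AISTATS*, 2023.

[9] G. Bareilles, W. Bouaziz, J. Fageot, and E. M. El Mhamdi, "Byzantine machine learning: MultiKrum and an optimal notion of robustness," arXiv:2602.03899.

[10] R. E. Barlow, D. J. Bartholomew, J. M. Bremner, and H. D. Brunk, *Statistical Inference under Order Restrictions*. Wiley, 1972.

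[11] Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, and G. Rizk, "Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity," in *NeurIPS*, 2023.

[12] M. Grinfeld, S. Volkov, and A. R. Wade, "Convergence in a multidimensional randomized Keynesian beauty contest," arXiv:1301.0887.

[13] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

[14] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*. Wiley, 1986.
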